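# A Short Proof of the Query Bound for Convex Halfspaces on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main upper bound of Thiessen and Gärtner [2021] on the query complexity of learning geodesically convex halfspaces. The proof covers all weighted graphs and keeps the exact bound. It replaces the adaptive loop, the extensions of sets, and the charging argument of the original by one batch of queries and an induction on distance. Separately, we show that the treewidth bound stated there as a corollary is false, and we prove a corrected form.

## 1 Introduction

We revisit active learning of halfspaces on graphs. A learner knows a graph whose vertices are split into two geodesically convex classes, and must recover the split from few label queries. The main theorem of Thiessen and Gärtner [2021, Theorem 5] says that

$$h(G)+\lceil\log d(G)\rceil+\max_{\{a,b\}\in E}|W^*_{=ab}|$$

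queries suffice. The first two terms pay for finding an edge $\{a,b\}$ whose ends have different labels. Most of their proof concerns the third term: they grow two convex sets query by query and charge each step to a vertex of $W^*_{=ab}$. We show that this process is unnecessary. After one batch of queries, each vertex whose label is still missing can copy it from a vertex closer to $a$.

Section 2 fixes the notation and Section 3.1 contains the whole proof. Section 3.2 corrects the treewidth corollary and is not needed for the theorem. Section 4 compares our argument with earlier work and credits its ingredients.

## 2 Convexity spaces

Throughout, $G=(V,E)$ is a finite, connected, undirected graph with at least one edge and positive edge weights. Unweighted graphs have unit weights. With $d$ the shortest path distance, the *interval* between $x$ and $y$ is

$$I(x,y)=\{z\in V\mid d(x,z)+d(z,y)=d(x,y)\}.$$

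A set is *convex* if it contains the interval between any two of its vertices. The *convex hull* $\sigma(A)$ is the smallest convex superset of $A$. We call $H$ a *hull set* if $\sigma(H)=V$, and write $h(G)$ for the least size of one. The *diameter* $d(G)$ is the largest number of edges on a shortest path. Logarithms have base 2.

As in the definition of Thiessen and Gärtner for weighted graphs, the *ray* $x/y$ is $\{v\in V\mid x\in I(y,v)\}$. For an edge $\{a,b\}$, they set

$$\hat W_{=ab}=V\setminus(\sigma(a/b)\cup\sigma(b/a)),$$

$$W^*_{=ab}=\{v\in\hat W_{=ab}\mid \text{no } w\in\hat W_{=ab}\setminus\{v\}\text{ satisfies } v\in(w/a)\cap(w/b)\}.$$

The condition $v\in(w/a)\cap(w/b)$ just says $w\in I(a,v)\cap I(b,v)$. Hence

$$M_{ab}:=\{v\in\hat W_{=ab}\mid I(a,v)\cap I(b,v)=\{v\}\}\ \subseteq\ W^*_{=ab}.$$

## 3 Active learning halfspaces on graphs

A labelling $\lambda:V\to\{0,1\}$ is *halfspace separable* if both its classes are convex. A query to $v$ reveals $\lambda(v)$. The *query complexity* $\mathrm{qc}(G)$ is the least number of adaptive queries that suffices to identify every such labelling.

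### 3.1 Upper bound on the query complexity

Algorithm 1 makes all its queries in the first three lines. The last two lines only copy labels.

---

**Algorithm 1:** Halfspace learning by copying labels

**Input:** graph $G$, query access to a halfspace separable $\lambda$
**Output:** all labels

1. Query a minimum hull set $H$. If only one label occurs, give it to all vertices and stop.
2. Take a shortest path between differently labelled vertices of $H$. Repeatedly query a middle vertex and keep the half whose ends differ, until one edge $\{a,b\}$ remains.
3. Query all of $M_{ab}$.
4. Give $\sigma(a/b)$ the label of $a$, and $\sigma(b/a)$ the label of $b$.
5. Visit the remaining vertices $v$ by increasing $d(a,v)$. Give $v$ the label of any $w\neq v$ in $I(a,v)\cap I(b,v)$.

---

One observation justifies both copying steps.

**Lemma 1.** *Let $\lambda$ be halfspace separable with $\lambda(a)\neq\lambda(b)$. If $w\in I(a,v)\cap I(b,v)$, then $\lambda(w)=\lambda(v)$.*

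*Proof.* The class of $v$ is convex and contains $a$ or $b$, so it contains $w$. $\square$

**Theorem 2** (Thiessen and Gärtner [2021, Theorem 5])**.** *Every weighted graph $G$ satisfies*

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+\max_{\{a,b\}\in E}|W^*_{=ab}|.$$

*Proof.* Lines 1, 2 and 3 use at most $h(G)$, $\lceil\log d(G)\rceil$ and $|M_{ab}|\le|W^*_{=ab}|$ queries, respectively. It remains to check the labels.

Line 1 is correct because a convex class containing $H$ is all of $V$. Lemma 1 with $w=a$ puts $a/b$ in the class of $a$, which then contains $\sigma(a/b)$ by convexity. The same holds for $b$, so line 4 is correct.

A vertex $v$ visited in line 5 lies in $\hat W_{=ab}\setminus M_{ab}$, so the required $w$ exists. As $d(a,w)=d(a,v)-d(w,v)<d(a,v)$, the vertex $w$ is already labelled, correctly by induction. Lemma 1 gives $\lambda(v)=\lambda(w)$. $\square$

The proof also gives the bound with $M_{ab}$ in place of $W^*_{=ab}$.

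### 3.2 Lower bound under bounded treewidth

For unweighted graphs, Corollary 6 of Thiessen and Gärtner, which is also announced in their abstract, asserts

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+2\,\mathrm{tw}(G),\tag{1}$$

where $\mathrm{tw}$ denotes treewidth. Let $k(G)$ be the largest $k$ for which $K_{2,k}$ is a minor of $G$. Their derivation uses $k(G)\le2\,\mathrm{tw}(G)$, citing Bodlaender et al. [1997]. The cited theorem goes the other way: a graph without a $K_{2,r}$ minor has treewidth at most $2r-2$. In fact, (1) is false.

**Proposition 3.** *For every $r\ge1$ there is an unweighted graph $G_r$ on $2^{r+2}-2$ vertices with $h(G_r)=2$, $d(G_r)=2r+1$, $\mathrm{tw}(G_r)\le3$, and $\mathrm{qc}(G_r)\ge2^r$.*

*Proof.* Let $T$ be the complete binary tree of depth $r$. Let $T'$ be a copy of $T$ in which siblings are also adjacent, and write $t'$ for the copy of $t$. Form $G_r$ by joining each leaf $x$ of $T$ to $x'$.

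*Parameters.* The two roots are at distance $2r+1$, and every vertex lies on a shortest path between them. So they form a hull set. Moreover, any two vertices lie on a closed walk of length $2(2r+1)$, which gives the diameter.

For each inner vertex $t$ of $T$ with children $s,u$, take the bag $\{t,t',s',u'\}$ and attach to it the bags $\{t,s,s'\}$ and $\{t,u,u'\}$. If $s$ and $u$ are inner vertices, attach these two bags also to the four-element bags of $s$ and $u$, respectively. This is a tree decomposition of width 3.

*Halfspaces.* Let $y,z$ be distinct leaves of $T$. The graph $T'$ consists of triangles glued at cut vertices. A shortest $y'$-$z'$-path in $T'$ uses one edge from the triangle of each interior vertex of the $y$-$z$-path in $T$. Thus

$$d_{T'}(y',z')=d_T(y,z)-1.$$

A set is convex if every path that leaves it and then first returns can be shortened. We check this for four sets, where $x$ is any leaf of $T$.

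- A path leaving $V(T)$ at $y$ and returning at $z$ has length at least $d_T(y,z)+1$. So $V(T)$ is convex.
- As $x$ is a leaf of the convex tree $T$, the set $V(T)\setminus\{x\}$ is convex too.
- A path leaving $V(T')$ at $y'$ and returning at $z'$ has length $d_T(y,z)+2>d_{T'}(y',z')$. So $V(T')$ is convex.
- For $V(T')\cup\{x\}$, the only further case is a path from $x$ through $T$ to some $y'\ne x'$. It has length $d_T(x,y)+1$, while the route through $x'$ has length $d_T(x,y)$. So this set is convex.

Hence the labelling with classes $V(T)$ and $V(T')$ is halfspace separable, and remains so when any one leaf of $T$ is flipped. To identify it, a learner must query all $2^r$ leaves. $\square$

Already $G_4$ needs at least 16 queries, whereas (1) allows at most $2+4+6=12$. The minor argument of Thiessen and Gärtner does give the following replacement, which we prove using $M_{ab}$.

**Corollary 4.** *Every unweighted graph $G$ satisfies $\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+k(G)$.*

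*Proof.* We show $|M_{ab}|\le k(G)$ for each edge $\{a,b\}$. Here $a/b$ consists of the vertices closer to $a$ than to $b$. It contains all shortest paths from its vertices to $a$, so it is connected. Likewise, $b/a$ is connected.

Each $v\in M_{ab}$ lies in neither ray, so $d(a,v)=d(b,v)$. Let $p$ be a neighbour of $v$ in $I(a,v)$. Then $p\notin I(b,v)$, whence $d(b,p)\ge d(b,v)>d(a,p)$ and $p\in a/b$. By symmetry, $v$ also has a neighbour in $b/a$. Contracting the two disjoint rays yields a $K_{2,|M_{ab}|}$ minor. $\square$

### 3.3 Computational aspects

Given a hull set, Algorithm 1 runs in time $\mathcal O(|V|^3)$. It needs the distance matrix, two convex hulls, and one scan of $V$ per vertex. Each hull is computed by scanning the interval of every pair of its vertices once. A hull set $H$ that is not minimum works as well, with $|H|$ replacing $h(G)$.

## 4 Discussion

We now compare the proof with earlier work.

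**The original proof** Lines 1 and 2 are those of Thiessen and Gärtner [2021], and bisecting paths to find cut edges appears earlier, for example in Dasarathy et al. [2015]. The simplification lies in what follows. The original proof introduces extensions $A/B$ of vertex sets and proves that they respect the labels. It then recomputes two hulls of extensions after every query. It argues that each iteration absorbs a new vertex of $W^*_{=ab}$, and separately that the updates reach all other vertices. Both arguments need each vertex of $\hat W_{=ab}\setminus W^*_{=ab}$ to have a witness $w$ inside $W^*_{=ab}$. The definition only provides one in $\hat W_{=ab}$, so a descent and transitivity argument is also implicit.

Our proof uses no extensions of sets, no updates, and no charging. It does not need transitivity either, since any witness is closer to $a$.

**Related ideas** Lemma 1 is not new. It is implicit in the supplementary proof of Thiessen and Gärtner. It also underlies the *equality constraints* used for halfspace separation by Bressan et al. [2025] in monophonic convexity and by Nair [2026] in geodesic convexity, both following Chepoi [2024]. Descending within $I(a,v)\cap I(b,v)$ is familiar from the construction of quasi-medians [Bandelt and Chepoi, 2008]. Our contribution to Theorem 2 is to observe that this lemma, applied in order of distance, replaces the entire adaptive analysis.

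We know of no other proof of the theorem and of no earlier counterexample to (1), which is still quoted by Bressan et al. [2026]. Thiessen and Gärtner [2022] work with excluded $K_{2,k}$ minors in the online setting. We have not seen the full text of the dissertation of Thiessen [2026].

**Other query orders** The original analysis lets the learner choose its later queries freely, and this freedom is retained. Following the copies of line 5 back from any vertex leads to $M_{ab}$ or to one of the two hulls. So each query to a vertex whose label is not yet implied determines a new label in $M_{ab}$. After line 2, any learner that asks only such queries finishes within $|M_{ab}|$ of them.

**The definition of rays** Thiessen and Gärtner also define rays in abstract convexity spaces, by $x/y=\{v\mid x\in\sigma(\{y,v\})\}$. On graphs this can differ from their distance-based definition, which we use. The choice is forced: with the abstract rays the stated bound fails, as we show in the supplementary material.

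## 5 Conclusion and Future Work

We proved the main query bound for halfspaces on weighted graphs from a one-line lemma and an induction on distance. Once a cut edge is known, a single non-adaptive round of queries suffices. In unweighted graphs the size of this round is bounded by the largest $K_{2,k}$ minor, but by no function of the treewidth. Lemma 1 relies on there being only two classes, and it would be interesting to find a similarly short argument for more.

## References

H.-J. Bandelt and V. Chepoi. Metric graph theory and geometry: a survey. *Contemporary Mathematics*, 453, 2008.

H. L. Bodlaender, J. van Leeuwen, R. Tan, and D. M. Thilikos. On interval routing schemes and treewidth. *Information and Computation*, 139, 1997.

M. Bressan, V. Chepoi, E. Esposito, and M. Thiessen. Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186, 2025.

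M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, and S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.

V. Chepoi. Separation axiom $S_3$ for geodesic convexity in graphs. arXiv:2405.07512, 2024.

G. Dasarathy, R. Nowak, and X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. In *COLT*, 2015.

N. Nair. Halfspace separation in geodesic convexity. arXiv:2604.16159, 2026.

M. Thiessen. *Learning in Graphs, Convexity Spaces, and Beyond*. Dissertation, TU Wien, 2026.

M. Thiessen and T. Gärtner. Active learning of convex halfspaces on graphs. In *NeurIPS*, 2021.

M. Thiessen and T. Gärtner. Online learning of convex sets on graphs. In *ECML PKDD*, 2022.

# Supplementary: Rays Defined by Convex Hulls

This section only justifies the choice of definition and is not used above. Let $\hat W^\sigma_{ab}$ and $W^\sigma_{ab}$ be defined like $\hat W_{=ab}$ and $W^*_{=ab}$, but with the rays $x/y=\{v\mid x\in\sigma(\{y,v\})\}$.

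**Proposition 5.** *There are weighted graphs $F_r$ with $h(F_r)=2$, $d(F_r)\le10r+7$, and $\mathrm{qc}(F_r)\ge2^r$, in which $|W^\sigma_{ab}|$ is bounded by an absolute constant for all edges $\{a,b\}$.*

*Proof.* Replace each vertex $u$ of $G_r$ by a *block* $K_{2,2\deg(u)}$ with unit weights, consisting of two *hubs* and $2\deg(u)$ *ports*. Replace each edge $\{u,v\}$ by two *heavy* edges $\{u_1,v_1\}$ and $\{u_2,v_2\}$ of weight 3 between ports of the two blocks, using every port once. The resulting graph $F_r$ has maximum degree at most 8.

*Shortest paths.* A path with $j$ heavy edges has weight at least $5j-2$, and at least $5j$ if its ends are hubs. Vertices in the blocks of $u$ and $v$ are at distance at most $5d_{G_r}(u,v)+2$. This gives the diameter bound and shows that shortest paths of $F_r$ project to shortest paths of $G_r$. So halfspaces of $G_r$ lift to halfspaces of $F_r$. As in Proposition 3, a learner must query the block of every leaf of $T$, and $\mathrm{qc}(F_r)\ge2^r$.

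*Every convex set $C$ with $|C|\ge5$ is a union of blocks.* The hull of two ports, or two hubs, of one block is that block. If $C$ had at most one port and one hub in each block, then, being connected, it would meet at most two blocks and have at most four vertices. So $C$ contains a block. If $C$ contains the block of $u$ and an adjacent port $v_1$, then it contains $v_2\in I(v_1,u_2)$, and hence the block of $v$. The claim follows by connectivity.

*Hull set.* Choose a hub in each of the two root blocks. Every shortest path between the roots of $G_r$ lifts to a path of weight $5(2r+1)$ between these hubs, and this path is shortest. Their hull therefore meets every block and is the whole graph.

*Size of $W^\sigma_{ab}$.* Let $v\in\hat W^\sigma_{ab}$ be at least five edges away from both $a$ and $b$, and let $w$ be a neighbour of $v$ in its block. Any convex set meeting both $\{a,b\}$ and $\{v,w\}$ has at least five vertices, so it contains both $v$ and $w$. Applied to $\sigma(a/b)$ and $\sigma(b/a)$, which miss $v$, this gives $w\in\hat W^\sigma_{ab}$. Applied to $\sigma(\{a,v\})$ and $\sigma(\{b,v\})$, it gives $v\in(w/a)\cap(w/b)$. Thus $v\notin W^\sigma_{ab}$. So $W^\sigma_{ab}$ lies within four edges of $\{a,b\}$, and the degree bound makes its size bounded. $\square$
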